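\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}_\Pi}
\newcommand{\e}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Leb}{Leb}

\begin{document}

\title{Cluster Synchronization of Kuramoto Oscillators\\ and the Odd Cycles of the Cluster Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large frequency differences between clusters of Kuramoto oscillators are known to help each cluster synchronize. This paper asks how weak the coupling inside the clusters may then be. We fix an undirected network with connected clusters, give the clusters the frequencies $\eta/\eps$, and scale the intra-cluster weights by a gain. For an external equitable partition and almost every $\eta$, the critical gain for exponential stability is $O(\eps^{\ell-1})$, where $\ell$ is the length of a shortest odd cycle in the graph of clusters. This order is exact, with an explicit constant, if the weights between each pair of clusters are uniform. It is also exact for almost all equitable weights if the clusters have equal sizes. If there is no odd cycle, the critical gain is zero outside a set of frequencies of density zero. Exceptions do occur: for three clusters of equal size on a path, increasing the frequency differences can destroy and restore stability arbitrarily many times. If the partition is not equitable, then for almost every $\eta$ the critical gain for phase cohesiveness at a fixed small tolerance has exact order $\eps$.
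\end{abstract}

\section{Introduction}

A network of oscillators may split into groups whose members share a phase while the groups drift past each other. This behavior, called \emph{cluster synchronization}, is used for instance as a model of functional connectivity in the brain \cite{MenaraCDC}. The links inside a group hold it together, and the links to other groups act as a disturbance. When the groups rotate at very different speeds, most of this disturbance averages out.

The aim of this paper is to compute the part that remains, since it sets the limit for every sufficient stability condition. For the Kuramoto model, its size turns out to be governed by the odd cycles that the clusters form. We first recall the known conditions and then describe our tools.

\subsection{Known Conditions for Cluster Synchronization}

The cluster synchronization manifold is invariant if the frequencies agree within each cluster and the clusters form an external equitable partition (EEP) \cite{Schaub}. Menara, Baggio, Bassett, and Pasqualetti \cite{Menara} proved its stability for dominant intra-cluster coupling, and in the limit of infinite frequency differences. For two clusters they also obtained a finite threshold that is unaffected by a common scaling of the intra-cluster weights \cite[Thm.~3.5]{Menara}. Slow--fast systems with one fast variable were treated in \cite{QinAvg}, and stabilization by vibrations in \cite{QinVib}.

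Our starting point is the work of Kato and Ishii \cite{KI}. For any number of clusters, they proved that finite frequency differences suffice, and they derived a tradeoff curve between these differences and the coupling strengths. Their result is independent of the frequency ratios. With differences of order $1/\eps$, their criterion needs intra-cluster weights of order at least $\eps^{1/2}$ (Remark~\ref{rem:KI}). They also proved stability for two drifting clusters with commuting Jacobians, and phase cohesiveness in the absence of an EEP. Other cohesiveness conditions appear in \cite{MenaraCDC,QinCoh}. These are all sufficient conditions, and they leave the true shape of the tradeoff undetermined.

\subsection{Averaging Beyond the First Order}

We combine higher-order averaging \cite{SVM} with the rapidly convergent iterations of Arnold and Moser \cite{Arnold,Moser}. That a time-reversal symmetry removes the obstructions to such iterations is a classical idea \cite{Moser,Sevryuk}.

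Two earlier uses of related ideas for phase oscillators are close to ours. Topaj and Pikovsky \cite{TP} showed that reversibility produces nearly conservative behavior in oscillator chains. Chiba and Paz\'o \cite{CP} used higher-order perturbation theory to decide the stability of an invariant torus of the all-to-all model with symmetrically placed frequencies. Our proof of repeated stability switching leads to resonant coefficients of a Lotka--Volterra saddle, objects studied in \cite{CR}. We reduce them modulo a prime, as was done for focal values in \cite{Bothmer}.

\subsection{Contributions and Paper Structure}

We fix the network, multiply the intra-cluster weights by $\kappa$, and take the cluster frequencies to be $\eta/\eps$. The contributions are as follows.

\begin{enumerate}
\item For an EEP whose cluster graph has a shortest odd cycle of length $\ell$, and for nonresonant $\eta$, the critical value of $\kappa$ is $O(\eps^{\ell-1})$. We prove a matching lower bound for block-uniform weights, with the exact constant. For clusters of equal size, we prove one for almost all equitable weights. (Section~\ref{sec:odd})
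\item For an EEP with a bipartite cluster graph, every $\kappa>0$ gives stability, except on a fraction $O(1/R)$ of the frequency vectors of norm at most $R$. For three clusters of equal size on a path, almost every ray in an explicit sector contains arbitrarily large exceptions. (Section~\ref{sec:bip})
\item Without an EEP, and for almost every $\eta$, keeping the clusters within a small tolerance $\beta$ takes a gain of exact order $\eps/\beta$ as $\eps\to0$. (Section~\ref{sec:noEEP})
\end{enumerate}

Section~\ref{sec:pre} sets up the problem, and Section~\ref{sec:avg} contains the averaging results. The thresholds are derived in Section~\ref{sec:main} and illustrated in Section~\ref{sec:case}. The longer computations are in the Appendix.

\subsection{Notations}

We write $\T^r=(\R/2\pi\mathbb{Z})^r$, and $\langle f\rangle$ for the mean of $f$ over the torus. Norms are Euclidean norms or the induced operator norms. Standard basis vectors are denoted by $\be_i$, the imaginary unit by $\im$, and Lebesgue measure by $\Leb$. The coefficient of a monomial $\sigma^k$ in $f$ is $[\sigma^k]f$. Constants in $O(\cdot)$ may depend on the network and on $\eta$, but not on $\eps$, $\kappa$, or the phases.

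\section{Preliminaries}\label{sec:pre}

\subsection{Problem Formulation}

Take a connected graph on $N$ nodes with weights $a_{ij}=a_{ji}\ge0$, and a partition $\Pi=\{\cC_1,\dots,\cC_r\}$ with $r\ge2$. Throughout, $\cC_p$ has $n_p\ge2$ nodes and induces a connected subgraph, whose algebraic connectivity is $\lambda_p$. Put $\lambda=\min_p\lambda_p$, and let $[i]$ be the index of the cluster containing $i$. For $\omega\in\R^r$ and $\kappa>0$, we study
\begin{equation}\label{eq:model}
\dot\theta_i=\omega_{[i]}+\kappa F^{\rm in}_i(\theta)+F_i(\theta),
\end{equation}
where
\[
F^{\rm in}_i=\sum_{j\in\cC_{[i]}}a_{ij}\sin(\theta_j-\theta_i),\qquad
F_i=\sum_{j\notin\cC_{[i]}}a_{ij}\sin(\theta_j-\theta_i).
\]
The cluster synchronization manifold is $\cS=\{\theta\in\T^N:\theta_i=\theta_j\text{ whenever }[i]=[j]\}$. It is \emph{exponentially stable} if there are $C,c>0$ such that all solutions starting in some neighborhood of $\cS$ satisfy
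\[
\dist(\theta(t),\cS)\le C\e^{-ct}\dist(\theta(0),\cS),\qquad t\ge0.
\]
Let $d_{iq}=\sum_{j\in\cC_q}a_{ij}$. The following EEP condition makes $\cS$ invariant.

\begin{assumption}\label{ass:EEP}
For $p\ne q$, the number $d_{iq}$ has the same value $k_{pq}$ for all $i\in\cC_p$.
\end{assumption}

In this case $n_pk_{pq}=n_qk_{qp}$, and we call the inter-cluster weights \emph{equitable}. They are \emph{block-uniform} if $a_{ij}=k_{pq}/n_q$ for all $i\in\cC_p$, $j\in\cC_q$, $p\neq q$. Neither notion restricts the intra-cluster weights.

\begin{definition}
The \emph{critical gain} $\kappa^*(\omega)$ is the supremum of those $\kappa>0$ for which $\cS$ is not exponentially stable. It is $0$ if there is no such $\kappa$.
\end{definition}

The \emph{cluster graph} $\cQ$ has vertices $1,\dots,r$, and distinct $p,q$ are adjacent, written $p\sim q$, if some edge joins $\cC_p$ to $\cC_q$. Let $\ell$ be the length of a shortest odd cycle of $\cQ$, with $\ell=\infty$ if $\cQ$ is bipartite. The vectors $\be_q-\be_p\in\mathbb{Z}^r$ with $p\sim q$ are called \emph{edge vectors}.

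\begin{definition}
A vector $\eta\in\R^r$ is \emph{$k$-nonresonant} if $m\cdot\eta\ne0$ for every nonzero $m$ that is a sum of at most $k$ edge vectors.
\end{definition}

This condition excludes finitely many hyperplanes. We study $\kappa^*(\eta/\eps)$ as $\eps\to0$. Weak inter-cluster coupling is the same limit: if $F$ is replaced by $bF$ and $\omega=t\eta$, a change of time scale shows that the critical gain is $b\,\kappa^*(\eta/\eps)$ with $\eps=b/t$.

\subsection{Transverse Linearization}

Let Assumption~\ref{ass:EEP} hold. On $\cS$, the cluster phases $\varphi\in\T^r$ obey
\begin{equation}\label{eq:base}
\dot\varphi=\omega+g(\varphi),\qquad g_p(\varphi)=\sum_{q\sim p}k_{pq}\sin(\varphi_q-\varphi_p).
\end{equation}
Let $L$ be the Laplacian of the intra-cluster edges, and $L_{pq}$ that of the edges between $\cC_p$ and $\cC_q$. Let $\cH_p$ consist of the vectors supported on $\cC_p$ with zero sum, and put $\cH=\bigoplus_p\cH_p$. The symmetric matrices $L$ and $L_{pq}$ preserve $\cH^\perp$, and hence $\cH$. The transverse variational equation is
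\begin{equation}\label{eq:lin}
\dot x=\bigl(-\kappa L+J(\varphi)\bigr)x,\quad x\in\cH,\qquad
J(\varphi)=-\sum_{p<q}\cos(\varphi_q-\varphi_p)L_{pq}.
\end{equation}
On $\cH$ we have $L\succeq\lambda I$. We record the usual linearization principle.

\begin{lemma}\label{lem:lin}
The manifold $\cS$ is exponentially stable if and only if there are $C,c>0$ such that $\|x(t)\|\le C\e^{-ct}\|x(0)\|$ for all solutions of \eqref{eq:base}, \eqref{eq:lin} and all $t\ge0$.
\end{lemma}

\begin{IEEEproof}
A point near $\cS$ has the form $\theta_0+x$ with $\theta_0\in\cS$ and $x\in\cH$, and its distance to $\cS$ is $\|x\|$. After a fixed time $t$ this distance is $\|\Phi(t,\theta_0)x\|+O(\|x\|^2)$, uniformly in $\theta_0$, where $\Phi$ is the transition matrix of \eqref{eq:lin} and the parameters are held fixed. Letting $x\to0$ proves necessity. For sufficiency, choose $t$ with $\|\Phi(t,\cdot)\|\le1/4$. The time-$t$ map then at least halves small distances, and Gr\"onwall's inequality covers the intermediate times.
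\end{IEEEproof}

\begin{remark}\label{rem:KI}
In our notation, the criterion in the proof of \cite[Thm.~3]{KI} asks that
\[
\e^{-\kappa\lambda\tau}+K\eps(1+\tau)+2(\e^{\alpha\tau}-1-\alpha\tau)<1
\]
for some $\tau>0$. Here $K>0$ is independent of $\kappa$, and $\alpha$ bounds the Jacobian, so it stays away from zero. The left side is at least $1-\kappa\lambda\tau+K\eps+\alpha^2\tau^2$. The criterion therefore requires $\kappa>2\alpha\sqrt{K\eps}/\lambda$.
\end{remark}

\section{Averaging to Higher and to Infinite Order}\label{sec:avg}

In this section we remove as much as possible of the inter-cluster coupling by changes of variables that do not depend on $\kappa$.

\subsection{The First Average That Can Survive}

Suppose that $\ell<\infty$. Consider the walks $\bi=(i_0,\dots,i_\ell)$ along inter-cluster edges with $[i_\ell]=[i_0]$. Each of them goes once around a shortest odd cycle of $\cQ$. Put
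\[
a_\bi=\prod_{s=1}^\ell a_{i_{s-1}i_s},\qquad
v_\bi=\be_{i_0}-2\be_{i_1}+2\be_{i_2}-\dots+2\be_{i_{\ell-1}}-\be_{i_\ell},
\]
and, for $\ell$-nonresonant $\eta$,
\begin{equation}\label{eq:M}
M=\frac{(-1)^{(\ell-1)/2}}{2^\ell}\sum_{\bi}
\frac{a_\bi\,v_\bi(\be_{i_\ell}-\be_{i_0})^{\mathsf T}}{\prod_{s=1}^{\ell-1}(\eta_{[i_s]}-\eta_{[i_0]})}.
\end{equation}

\begin{theorem}\label{thm:avg}
Let Assumption~\ref{ass:EEP} hold, let $k\le\ell$ be a positive integer, and let $\omega=\eta/\eps$ with $\eta$ $k$-nonresonant. For small $\eps$, a change of variables $y=Z(\varphi,\eps)x$ on $\cH$, with $Z=I+O(\eps)$, turns \eqref{eq:lin} into
\begin{equation}\label{eq:nf}
\dot y=\Bigl[\eps^{k-1}\bigl(M_k+O(\eps)\bigr)-\kappa\bigl(L+O(\eps)\bigr)\Bigr]y.
\end{equation}
Here $M_k=0$ if $k<\ell$. If $k=\ell$, then $M$ preserves $\cH$ and $M_\ell=M$.
\end{theorem}

\begin{IEEEproof}
Let $D=\eta\cdot\partial_\varphi$, and let $D^{-1}$ divide the harmonic $\e^{\im m\cdot\varphi}$ by $\im\,m\cdot\eta$. Starting from $Z_0=I$, define
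\begin{equation}\label{eq:rec}
R_s=g\cdot\partial_\varphi Z_{s-1}+Z_{s-1}J,\qquad Z_s=-D^{-1}(R_s-\langle R_s\rangle).
\end{equation}
By induction, each harmonic of $R_s$ is a sum of exactly $s$ edge vectors. Thus $Z_1,\dots,Z_k$ are well defined. All these matrices are combinations of products of the $L_{pq}$, so they preserve $\cH$.

The function $J$ is even, $g$ is odd, and $D^{-1}$ reverses parity. Hence $R_s$ is odd for even $s$, and then $\langle R_s\rangle=0$. Now let $s$ be odd. A family of $s$ oriented edges whose vectors sum to zero splits into directed cycles, and one of these has odd length. This forces $s\ge\ell$. Therefore $\langle R_s\rangle=0$ for all $s<\ell$.

Put $Z=\sum_{s=0}^k\eps^sZ_s$. Along \eqref{eq:base},
\[
\dot Z+ZJ=\sum_{s=1}^k\eps^{s-1}(DZ_s+R_s)+\eps^kR_{k+1}=\eps^{k-1}\langle R_k\rangle+O(\eps^k).
\]
Since $\dot y=(\dot Z+ZJ-\kappa ZL)Z^{-1}y$, we obtain \eqref{eq:nf} with $M_k=\langle R_k\rangle$. The identity $\langle R_\ell\rangle=M$ is proved in Appendix~\ref{app:M}.
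\end{IEEEproof}

For a cycle $\Gamma$ of $\cQ$, let $k_\Gamma$ be the product of the $k_{pq}$ along $\Gamma$. It does not depend on the orientation, because $n_pk_{pq}=n_qk_{qp}$. Define
\begin{equation}\label{eq:mu}
\mu_p=\frac{(-1)^{(\ell+1)/2}}{2^{\ell-2}}\sum_{\Gamma\ni p}\frac{k_\Gamma}{\prod_{q\in\Gamma\setminus\{p\}}(\eta_q-\eta_p)},
\end{equation}
where the sum is over the unoriented cycles of length $\ell$ through $p$.

\begin{lemma}\label{lem:mu}
Let Assumption~\ref{ass:EEP} hold, let $\ell<\infty$, and let $\eta$ be $\ell$-nonresonant.
\begin{enumerate}
\item We have $\sum_p\mu_p=0$ and $\max_p\mu_p>0$.
\item For block-uniform weights, $M$ acts on $\cH_p$ as multiplication by $\mu_p$.
\item The trace of $M$ on $\cH$ is $\sum_pn_p\mu_p$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
1) Lagrange interpolation of a constant gives, for each $\Gamma$,
\begin{equation}\label{eq:lag}
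\sum_{p\in\Gamma}\ \prod_{q\in\Gamma\setminus\{p\}}(\eta_q-\eta_p)^{-1}=0.
\end{equation}
So the $\mu_p$ sum to zero. Among the vertices on cycles of length $\ell$, choose $p$ with $\eta_p$ minimal. All denominators in \eqref{eq:mu} are then positive, so $\mu_p\ne0$. Hence some $\mu_q$ is positive.

2) Let $x\in\cH$. Fix an oriented cycle $\Gamma$ and a starting cluster $p$. The weight $a_\bi$ is the same for all the corresponding walks. When $a_\bi v_\bi(x_{i_\ell}-x_{i_0})$ is summed over them, only the terms $-a_\bi\be_{i_0}x_{i_0}$ and $-a_\bi\be_{i_\ell}x_{i_\ell}$ survive, since $x$ has zero sum on $\cC_p$. Each gives $-k_\Gamma$ times the $\cH_p$-component of $x$. Adding the two orientations yields \eqref{eq:mu}.

3) Since $M$ vanishes on $\cH^\perp$, we may take the trace on $\R^N$. We have $(\be_{i_\ell}-\be_{i_0})^{\mathsf T}v_\bi=-2$ whenever $i_\ell\ne i_0$. For an oriented $\Gamma$ and a starting cluster $p$, these walks have total weight $n_pk_\Gamma-t_\Gamma$, where $t_\Gamma$ is the total weight of the closed ones. The number $t_\Gamma$ does not depend on $p$, so it drops out by \eqref{eq:lag}.
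\end{IEEEproof}

\subsection{Exact Elimination for Bipartite Cluster Graphs}

When $\ell=\infty$, all the averages in Theorem~\ref{thm:avg} vanish. For most frequencies, $J$ can be removed with no remainder.

\begin{theorem}\label{thm:kam}
Let Assumption~\ref{ass:EEP} hold, let $\cQ$ be bipartite, and let $\delta\in(0,1)$. There are a closed set $\Omega\subset\R^r$ and a constant $C$ such that
\begin{equation}\label{eq:meas}
\Leb\{\omega\notin\Omega:\|\omega\|\le R\}\le CR^{r-1},\qquad R\ge1,
\end{equation}
and the following holds. For each $\omega\in\Omega$ there is a smooth family of linear maps $Z(\varphi)$ of $\cH$, $\varphi\in\T^r$, with $\|Z-I\|\le\delta$ and $\dot Z+ZJ=0$ along \eqref{eq:base}.
\end{theorem}

\begin{IEEEproof}
The proof is given in Appendix~\ref{app:kam}.
\end{IEEEproof}

\subsection{Second-Order Drift}

The next lemma does not need Assumption~\ref{ass:EEP}. For $i\in\cC_p$, put
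\begin{equation}\label{eq:drift}
\Delta_i=\sum_{q\sim p}\frac{d_{iq}^2+\sum_{j\in\cC_q}a_{ij}d_{jp}}{2(\eta_q-\eta_p)}.
\end{equation}

\begin{lemma}\label{lem:drift}
Let $\omega=\eta/\eps$ with $\eta$ $2$-nonresonant, and put $\hat\eta=(\eta_{[i]})_i\in\R^N$. There are trigonometric polynomials $h_1,h_2:\T^N\to\R^N$ such that, along \eqref{eq:model},
\[
\frac{d}{dt}\bigl(\theta+\eps h_1+\eps^2h_2\bigr)
=\frac{\hat\eta}{\eps}+\eps\Delta+\kappa\bigl(I+O(\eps)\bigr)F^{\rm in}(\theta)+O\bigl(\eps\dist(\theta,\cS)+\eps^2\bigr).
\]
\end{lemma}

\begin{IEEEproof}
Let $D=\hat\eta\cdot\partial_\theta$. With sums over the inter-cluster neighbors $j$ of $i$, set
\[
h_{1,i}=\sum_j\frac{a_{ij}\cos(\theta_j-\theta_i)}{\eta_{[j]}-\eta_{[i]}},\qquad
R_i=F\cdot\partial_\theta h_{1,i}=\sum_j\frac{a_{ij}\sin(\theta_j-\theta_i)(F_i-F_j)}{\eta_{[j]}-\eta_{[i]}}.
\]
Then $Dh_1=-F$. Let $R^0$ be the sum of the harmonics of $R$ that $D$ annihilates, and put $h_2=-D^{-1}(R-R^0)$. The derivative in the statement equals
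\[
\hat\eta/\eps+\eps R^0(\theta)+\kappa(I+O(\eps))F^{\rm in}+O(\eps^2).
\]
By nonresonance, a harmonic of $R$ is annihilated by $D$ exactly when it is constant on $\cS$. So on $\cS$ the function $R^0$ equals the mean of $R$ over $\cS$. For $i\in\cC_p$ and $j\in\cC_q$, the mean of $\sin(\theta_j-\theta_i)(F_i-F_j)$ over $\cS$ is $(d_{iq}+d_{jp})/2$. Hence $R^0=\Delta+O(\dist(\theta,\cS))$.
\end{IEEEproof}

\section{Cluster Synchronization Thresholds}\label{sec:main}

We treat in turn EEPs with an odd cycle, EEPs without one, and partitions that are not equitable.

\subsection{Cluster Synchronization with EEPs: Odd Cycles}\label{sec:odd}

Fix $\cQ$ and the cluster sizes. The real symmetric inter-cluster weights that satisfy Assumption~\ref{ass:EEP} and vanish between nonadjacent clusters form a linear space $\mathcal W$. The nonnegative ones form a cone with nonempty interior in $\mathcal W$, as positive block-uniform weights show. Below, ``almost all'' refers to Lebesgue measure on this cone, and $M$ and $L$ act on $\cH$.

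\begin{theorem}\label{thm:odd}
Let Assumption~\ref{ass:EEP} hold, let $\ell<\infty$, and let $\eta$ be $\ell$-nonresonant.
\begin{enumerate}
\item We have $\kappa^*(\eta/\eps)=O(\eps^{\ell-1})$ as $\eps\to0$.
\item Let $\kappa=\bar\kappa\eps^{\ell-1}$ with $\bar\kappa>0$ fixed. For small $\eps$, the manifold $\cS$ is exponentially stable if $M-\bar\kappa L$ is Hurwitz. It is not exponentially stable if $M-\bar\kappa L$ has an eigenvalue with positive real part.
\item For block-uniform weights,
\[
\lim_{\eps\to0}\frac{\kappa^*(\eta/\eps)}{\eps^{\ell-1}}=\max_p\frac{\mu_p}{\lambda_p}>0 .
\]
\item Let $n_1=\dots=n_r$. For almost all equitable weights and all intra-cluster weights, there is $c>0$ such that, for small $\eps$, the manifold $\cS$ is not exponentially stable for any $\kappa\le c\eps^{\ell-1}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:lin}, it suffices to study \eqref{eq:nf} with $k=\ell$.

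1) For some constant $C$,
\[
y^{\mathsf T}\dot y\le\bigl[C\eps^{\ell-1}-\kappa(\lambda-C\eps)\bigr]\|y\|^2 .
\]
If $C\eps\le\lambda/2$, the bracket is negative for all $\kappa>2C\eps^{\ell-1}/\lambda$.

2) In the time $\eps^{\ell-1}t$, the system is $y'=(A+O(\eps))y$ with $A=M-\bar\kappa L$. If $A$ is Hurwitz, a quadratic Lyapunov function for $A$ also works for small $\eps$.

If $A$ has an eigenvalue with positive real part, choose $\gamma>0$ so that $A-\gamma I$ has such an eigenvalue and none on the imaginary axis. There is then a symmetric matrix $S$ with a positive eigenvalue such that $A^{\mathsf T}S+SA\succ2\gamma S$. This strict inequality survives small perturbations of $A$, including time-dependent ones. So $y^{\mathsf T}Sy$ grows exponentially if it is initially positive.

3) Let $\kappa_0=\max_p\mu_p/\lambda_p$, which is positive by Lemma~\ref{lem:mu}. By the same lemma, $M-\bar\kappa L$ is symmetric with largest eigenvalue $\max_p(\mu_p-\bar\kappa\lambda_p)$. This is positive for $\bar\kappa<\kappa_0$, so 2) gives the lower bound. For $\bar\kappa>\kappa_0$,
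\[
y^{\mathsf T}\dot y\le\eps^{\ell-1}\bigl[-(\bar\kappa-\kappa_0)\lambda+C\eps(1+\bar\kappa)\bigr]\|y\|^2 .
\]
Given $\delta>0$, the bracket is negative for all $\bar\kappa\ge\kappa_0+\delta$ once $\eps$ is small. This gives the upper bound.

4) Consider the point of $\mathcal W$ given by block-uniform weights that are positive along one cycle $\Gamma$ of length $\ell$ and zero elsewhere. The computation in Lemma~\ref{lem:mu} applies at this point and gives $\tr M^k=(n_1-1)\sum_{p\in\Gamma}\mu_p^k$, with $\mu_p\neq0$ for all $p\in\Gamma$. A multiset consisting of an odd number of nonzero reals is not invariant under negation. Hence $\tr M^k\ne0$ at this point for some odd $k$.

By \eqref{eq:M}, $\tr M^k$ is a polynomial on $\mathcal W$, so it is nonzero almost everywhere. Where it is nonzero, the real matrix $M$ has an eigenvalue off the imaginary axis. Lemma~\ref{lem:mu} gives $\tr M=0$, so some eigenvalue has positive real part. The argument in 2), applied with $A=M$, now covers all sufficiently small $\bar\kappa$ and $\eps$ at once.
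\end{IEEEproof}

Thus, with inter-cluster weights of order $b$ and frequency differences of order $t\gg b$, the tradeoff in cases 3) and 4) is $\kappa\asymp b^\ell/t^{\ell-1}$. Statement 3) applies to every nonbipartite cluster graph and every choice of connected clusters. For none of them can the exponent in 1) be raised.

\subsection{Cluster Synchronization with EEPs: Bipartite Case}\label{sec:bip}

\begin{theorem}\label{thm:bip}
Let Assumption~\ref{ass:EEP} hold and let $\cQ$ be bipartite.
\begin{enumerate}
\item We have $\kappa^*=0$ on a closed set $\Omega$ satisfying \eqref{eq:meas}.
\item For almost every $\eta$, we have $\kappa^*(t\eta)=0$ for all $t\in[0,T]$ outside a set of measure $O(\log^2T)$, as $T\to\infty$.
\item If $\eta$ is $k$-nonresonant for every $k$, then $\kappa^*(\eta/\eps)=O(\eps^k)$ for every $k$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) Choose $\delta$ so that $\|Z-I\|\le\delta$ implies $\|ZLZ^{-1}-L\|\le\lambda/2$, and apply Theorem~\ref{thm:kam}. For $\omega\in\Omega$, the vector $y=Zx$ satisfies $\dot y=-\kappa ZLZ^{-1}y$. Hence $\|y(t)\|\le\e^{-\kappa\lambda t/2}\|y(0)\|$ for every $\kappa>0$.

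2) Let $B$ be a ball centered at the origin. By \eqref{eq:meas}, $\Leb\{\eta\in B:t\eta\notin\Omega\}=O(1/t)$. Therefore
\[
\int_B\int_2^\infty\frac{\mathbf 1\{t\eta\notin\Omega\}}{\log^2t}\,dt\,d\eta<\infty .
\]
The inner integral is finite for almost every $\eta$, which gives the claim.

3) Repeat the proof of Theorem~\ref{thm:odd}, part 1), using \eqref{eq:nf} with arbitrary $k$.
\end{IEEEproof}

\begin{remark}
Suppose in addition that $L$ commutes with every $L_{pq}$. The solutions of \eqref{eq:lin} are then $\e^{-\kappa Lt}$ times the solutions of $\dot x=Jx$, and the latter are uniformly bounded for $\omega\in\Omega$. We may therefore take $\delta=1/2$, so that $\Omega$ does not depend on $L$. For frequencies in $\Omega$, this extends the two-cluster criterion \cite[Thm.~4]{KI} to all bipartite cluster graphs.
\end{remark}

For two clusters, $\kappa^*$ vanishes for all large frequency differences \cite[Thm.~3.5]{Menara}. The next theorem shows that this fails for three clusters, even along typical rays.

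\begin{theorem}\label{thm:switch}
Let Assumption~\ref{ass:EEP} hold, let $\cQ$ be the path $1\sim2\sim3$, and let $n_1=n_2=n_3$. Put $\eta(s)=(0,1,1-s)$ for $s\in(1/2,2)$.
\begin{enumerate}
\item For all but countably many $s$, there are arbitrarily large $t$ with $\kappa^*(t\eta(s))>0$.
\item For almost every $s$ and every integer $K$, there is $\kappa>0$ such that, with $\omega=t\eta(s)$, exponential stability of $\cS$ is lost and regained at least $K$ times as $t$ increases.
\end{enumerate}
\end{theorem}

To prove it, write $a=k_{12}$ and $b=k_{23}$. The differences $z_1=\varphi_2-\varphi_1$ and $z_2=\varphi_3-\varphi_2$ satisfy
\begin{equation}\label{eq:z}
\dot z_1=\nu_1-2a\sin z_1+b\sin z_2,\qquad \dot z_2=\nu_2+a\sin z_1-2b\sin z_2,
\end{equation}
where $\nu=(\omega_2-\omega_1,\omega_3-\omega_2)$. The trace of $J$ on $\cH$ is $(n_1-1)h(z)$, with
\[
h(z)=-2a\cos z_1-2b\cos z_2 .
\]

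Call a pair $(m,n)$ of positive integers \emph{admissible} if $1/2<m/n<2$ and $m+n\ge5$ is a prime congruent to $2$ modulo $3$. There are infinitely many such primes, so the admissible ratios are dense in $(1/2,2)$.

For $\nu_1>2a+b$, we can regard $z_2$ as a function of $z_1$. Given $z_2(0)=\zeta$, put
\[
\Theta(\nu)=z_2(2\pi n)-\zeta+2\pi m .
\]
This function is analytic, has a positive derivative in $\nu_2$, and tends to $\pm\infty$ with $\nu_2$. Its zeros therefore form an analytic curve $\nu_2=\chi(\nu_1)$. On this curve, the orbit through $(0,\zeta)$ is periodic on $\T^2$. Let $\bar h(\nu_1)$ be the time average of $h$ over that orbit; it is analytic on $(2a+b,\infty)$.

\begin{lemma}\label{lem:tongue}
For every admissible pair, $\zeta$ can be chosen so that $\bar h$ is not identically zero.
\end{lemma}

\begin{IEEEproof}
The proof is given in Appendix~\ref{app:tongue}.
\end{IEEEproof}

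\begin{IEEEproof}[Proof of Theorem~\ref{thm:switch}]
Suppose first that $h$ has a nonzero average over a periodic orbit of \eqref{eq:z}. The reversal $z(\cdot)\mapsto(\pi,\pi)-z(-\,\cdot)$ maps solutions to solutions and changes the sign of $h$. So some periodic orbit has a positive average. Along it, Liouville's formula shows that the determinant of the transition matrix of \eqref{eq:lin} is unbounded for all small $\kappa$. Thus $\cS$ is not exponentially stable for any sufficiently small $\kappa$.

1) Fix $\zeta$ as in Lemma~\ref{lem:tongue} for each admissible pair. Each $\bar h$ has at most countably many zeros $\nu_1$. Discard the corresponding values $s=-\chi(\nu_1)/\nu_1$. Discard also the zero, if there is one, of the strictly decreasing function
\[
c(s)=a^2-b^2+2b^2/s-2a^2s .
\]

Take any remaining $s$, and let $\rho(t)=\lim z_2/z_1$ be the rotation number of \eqref{eq:z} at $\nu=(t,-st)$. The drifts \eqref{eq:drift} of the three clusters are $a^2$, $-a^2-b^2/s$, and $b^2/s$. Lemma~\ref{lem:drift}, applied on $\cS$, gives
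\[
\rho(t)=\frac{-st+(a^2+2b^2/s)/t+O(t^{-2})}{t-(2a^2+b^2/s)/t+O(t^{-2})}=-s+\frac{c(s)}{t^2}+O(t^{-3}).
\]
Hence there are arbitrarily large $t_1,t_2$ and an admissible pair with $\rho(t_1)<-m/n<\rho(t_2)$. The map $z_2(0)\mapsto z_2(2\pi n)$ is increasing and commutes with translation by $2\pi$. It follows that $\Theta<0$ at $t_1$ and $\Theta>0$ at $t_2$. So $-st=\chi(t)$ for some $t$ between them. By the choice of $s$ we have $\bar h(t)\ne0$, and the first paragraph applies.

2) Adding a constant to all frequencies does not change $\kappa^*$. By Theorem~\ref{thm:bip} and Fubini's theorem, for almost every $s$ there are arbitrarily large $t$ with $\kappa^*(t\eta(s))=0$. Interlace $K+1$ such values with $K$ of the values found in 1). Any sufficiently small $\kappa>0$ gives exponential stability at the former and at none of the latter.
\end{IEEEproof}

\subsection{Cluster Phase Cohesiveness without EEPs}\label{sec:noEEP}

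As in \cite{KI}, call $\cS$ \emph{$(\alpha,\beta)$-practically stable} if all solutions starting within distance $\alpha$ of $\cS$ remain within distance $\beta$ after a common finite time. By \cite[Thm.~5]{KI}, large frequency differences yield this property without an EEP. We now find the gain that this requires.

\begin{theorem}\label{thm:noEEP}
Suppose that Assumption~\ref{ass:EEP} fails. For almost every $\eta$ there are $c,C,\beta_0>0$ such that the following holds for $\omega=\eta/\eps$, $0<\beta\le\beta_0$, and $0<\eps\le c\beta$.
\begin{enumerate}
\item If $\kappa\ge C\eps/\beta$, then $\cS$ is $(\beta_0/2,\beta)$-practically stable.
\item If $\kappa\le c\eps/\beta$, then no solution stays within distance $\beta$ of $\cS$ for all large times.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We may assume that $\eta$ is $2$-nonresonant.

1) Near $\cS$, write $\theta=\theta_0+x$ with $\theta_0\in\cS$ and $x\in\cH$. Let $y$ be $x$ plus the orthogonal projection of $\eps h_1+\eps^2h_2$ onto $\cH$. Then $y-x=O(\eps)$ and $F^{\rm in}(\theta)=-Lx+O(\|x\|^3)$. For small $\beta_0$ and $0<\|y\|\le\beta_0$, Lemma~\ref{lem:drift} gives
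\[
\frac{d}{dt}\|y\|\le-\frac{\kappa\lambda}{2}\|y\|+C_1\eps(\kappa+1).
\]
Choose $c$ small and $C$ large. Then $\|y-x\|\le\beta/4$, and the right side is at most $-\kappa\lambda\beta/8$ whenever $\beta/2\le\|y\|\le\beta_0$. So all solutions with $\|x(0)\|<\beta_0/2$ enter the set $\|y\|\le\beta/2$ within a common time and stay there.

2) We claim that, for almost every $\eta$, the drift $\Delta$ is nonconstant on some cluster. Otherwise, being rational in $\eta$, it is constant on every cluster identically in $\eta$. For fixed $p$, the functions $1/(\eta_q-\eta_p)$ are linearly independent. Hence, for all $p\sim q$, the quantity $d_{iq}^2+\sum_{j\in\cC_q}a_{ij}d_{jp}$ does not depend on $i\in\cC_p$.

Let $u_+$ and $u_-$ be the maximum and minimum of $d_{iq}$ over $\cC_p$, and let $v_+$ and $v_-$ be those of $d_{jp}$ over $\cC_q$. Comparing the nodes where they are attained gives
\[
u_+(u_++v_-)\le u_-(u_-+v_+),\qquad v_+(v_++u_-)\le v_-(v_-+u_+).
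\]
The sum of these inequalities is $u_+^2+v_+^2\le u_-^2+v_-^2$. So $u_+=u_-$ and $v_+=v_-$, which is Assumption~\ref{ass:EEP}. This contradiction proves the claim.

Now take $i,i'$ in one cluster with $\Delta_i>\Delta_{i'}$, and suppose that a solution eventually stays within $\beta$ of $\cS$. For small $\beta_0$, the real lift of $\theta_i-\theta_{i'}$ is then bounded, and eventually $F^{\rm in}=O(\beta)$. Subtract the components $i$ and $i'$ in Lemma~\ref{lem:drift} and average over time. This yields
\[
\eps(\Delta_i-\Delta_{i'})\le C_2(\kappa\beta+\eps\beta+\eps^2)\le C_2\eps(c+\beta_0+c\beta_0),
\]
which is false if $c$ and $\beta_0$ are small.
\end{IEEEproof}

With an EEP, a gain $O(\eps^2)$ already gives exponential stability for almost every $\eta$, by Theorems~\ref{thm:odd} and~\ref{thm:bip}. Losing equitability therefore costs at least one power of $\eps$.

\section{Case Study with Rings of Clusters}\label{sec:case}

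Arrange $r\ge3$ clusters in a ring. Let each cluster be a pair of nodes joined by an edge of weight $1$, and join neighboring clusters by four edges of weight $1/2$. Then $\lambda_p=2$ and $k_{pq}=1$ for $p\sim q$.

For even $r$, Theorem~\ref{thm:bip} gives $\kappa^*=0$ for most frequencies. For odd $r$ and $r$-nonresonant $\eta$, Theorem~\ref{thm:odd} gives
\[
\kappa^*(\eta/\eps)\sim\Bigl(\frac{\eps}{2}\Bigr)^{r-1}\max_p\frac{(-1)^{(r+1)/2}}{\prod_{q\ne p}(\eta_q-\eta_p)} .
\]
For example, $\eta=(0,1,4)$ is $3$-nonresonant for the triangle. Here $(\mu_1,\mu_2,\mu_3)=(1/8,-1/6,1/24)$ and $\kappa^*\sim\eps^2/16$. The inter-cluster links pull the cluster of middle frequency together and push the other two apart internally.

If we delete the edges between $\cC_1$ and $\cC_3$ in the triangle, we obtain a network of six nodes with the repeated switching of Theorem~\ref{thm:switch}. If we instead change one inter-cluster weight, Theorem~\ref{thm:noEEP} applies, and for almost every $\eta$ the required gain rises to order $\eps$.

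\section{Conclusions and Future Directions}

We have determined how far the tradeoff of \cite{KI} can be improved for typical frequency ratios. The exponent $1/2$ in the required gain can be replaced by $1$ for cohesiveness without an EEP, and by $\ell-1$ for stability with an EEP. Neither exponent can be raised in general. For bipartite cluster graphs with an EEP, the required gain is zero for most large frequency differences, although not always for all of them.

The lower bound in Theorem~\ref{thm:odd} is not claimed for every choice of equitable weights. For instance, $M=0$ when all the walks in \eqref{eq:M} are closed, and higher-order terms must then be examined. Our constants depend on the network, and we have not estimated the region of attraction as $\kappa\to0$. Both questions remain for future work.

\appendix

\subsection{Derivation of the Matrix $M$}\label{app:M}

For an ordered inter-cluster pair $(i,j)$, define the complex vector field
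\[
X_{ij}=\frac{a_{ij}}{2\im}\,\e^{\im(\theta_j-\theta_i)}(\partial_{\theta_i}-\partial_{\theta_j}).
\]
For an edge vector $m=\be_q-\be_p$, let $X_m$ be the sum of the $X_{ij}$ over $i\in\cC_p$ and $j\in\cC_q$. Then $F\cdot\partial_\theta=\sum_mX_m$, and each $X_m$ is tangent to $\cS$ by Assumption~\ref{ass:EEP}.

Let $g_m$ and $J_m$ be the terms of $g$ and $J$ with harmonic $m$. If a vector function $f$ has Jacobian $Z(\varphi)$ on $\cS$, then $X_mf$ has Jacobian $g_m\cdot\partial_\varphi Z+ZJ_m$ there. So \eqref{eq:rec} gives
\begin{equation}\label{eq:words}
\langle R_\ell\rangle=\im^{\ell-1}\sum_{m_1+\dots+m_\ell=0}
\frac{\partial_\theta(X_{m_\ell}\cdots X_{m_1}\theta)\big|_{\cS}}{\prod_{s=1}^{\ell-1}\eta\cdot(m_1+\dots+m_s)} .
\end{equation}
By the minimality of $\ell$, the vectors $m_1,\dots,m_\ell$ are the edges of a single directed cycle, in some order. In particular, no proper partial sum is zero.

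Expand each $X_m$ into the fields $X_{ij}$. The first one produces $\frac{a_{ij}}{2\im}\e^{\im(\theta_j-\theta_i)}(\be_i-\be_j)$. Suppose that the edges applied so far form a directed path from $i'$ to $j'$, and have produced a constant vector times $\e^{\im(\theta_{j'}-\theta_{i'})}$. The next edge lies over an unused edge of the cycle. It therefore gives zero unless it starts at $j'$ or ends at $i'$. If it does both, which is possible only at the last step, the result is constant and has zero Jacobian. Otherwise it extends the path and multiplies the constant vector by half of its weight.

The nonzero terms of \eqref{eq:words} are thus indexed by a walk $\bi$ with $i_0\ne i_\ell$, together with an order in which it grows from one of its edges. If that edge is $(i_{s-1},i_s)$, the numerator is
\[
2^{-\ell}a_\bi(\be_{i_{s-1}}-\be_{i_s})(\be_{i_\ell}-\be_{i_0})^{\mathsf T}.
\]
Put $t_c=\eta_{[i_c]}$. An order of growth is a chain of integer intervals from $[s-1,s]$ to $[0,\ell]$, each one unit longer than the previous one. Its weight is the product of $(t_b-t_a)^{-1}$ over all its intervals $[a,b]$ except the last. Let $W_s$ be the sum of these weights. There is only one chain for $s=1$, so
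\[
W_1=\prod_{c=1}^{\ell-1}(t_c-t_0)^{-1}.
\]

We claim that $W_s+W_{s+1}=0$ for $0<s<\ell$. For $a\le s\le b$, set
\[
U(a,b)=\prod_{a\le c<s}(t_s-t_c)^{-1}\prod_{s<c\le b}(t_c-t_s)^{-1},
\]
and set $U(a,b)=0$ otherwise. Splitting $t_b-t_a=(t_s-t_a)+(t_b-t_s)$ gives, for $a<b$,
\[
(t_b-t_a)U(a,b)=U(a+1,b)+U(a,b-1).
\]
By induction, for $[a,b]\ne[0,\ell]$, the number $U(a,b)$ is the total weight of the chains from the point $s$ to $[a,b]$, with a factor for every interval of positive length. The first such interval is $[s-1,s]$ or $[s,s+1]$. Therefore
\[
W_s+W_{s+1}=U(1,\ell)+U(0,\ell-1)=(t_\ell-t_0)U(0,\ell)=0 .
\]
It follows that $\sum_sW_s(\be_{i_{s-1}}-\be_{i_s})=W_1v_\bi$. Substituting this in \eqref{eq:words} gives \eqref{eq:M}. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:kam}}\label{app:kam}

Steps 1 and 2 are classical iterations in the manner of \cite{Arnold,Moser}. We include them because Step 3 needs their bounds.

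Shift $\varphi_p$ by $\pi/2$ for all $p$ on one side of the bipartition. In the new coordinates, $g$ is even and $J$ is odd. For a large constant $\gamma\ge1$, let
\[
\mathcal D=\{\alpha\in\R^r:|m\cdot\alpha|\ge\gamma\|m\|^{-r}\text{ for all }m\in\mathbb{Z}^r\setminus\{0\}\}.
\]
This set is closed. Its complement is a union of slabs of widths $2\gamma\|m\|^{-r-1}$, so it has measure $O(\gamma R^{r-1})$ in the ball of radius $R$.

Fix $\alpha\in\mathcal D$ and put $D=\alpha\cdot\partial_\psi$. For a real analytic function $f$ on $\T^r$, let $|f|_\sigma$ be its supremum norm on the strip $\max_p|\mathrm{Im}\,\psi_p|<\sigma$. If $\langle f\rangle=0$ and $0<d<\sigma\le1$, the decay of the Fourier coefficients gives
\begin{equation}\label{eq:small}
|D^{-1}f|_{\sigma-d}\le C\gamma^{-1}d^{-2r}|f|_\sigma .
\end{equation}
The constants in Steps 1 and 2 do not depend on $\alpha$, $\gamma$, or the iteration index $n$.

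\emph{Step 1: The motion on the manifold.} We seek an odd function $u$ and a vector $\nu\in\R^r$ for which
\[
E:=Du-g(\psi+u)-\nu
\]
vanishes. Then $\varphi=\psi+u(\psi)$ carries $\dot\psi=\alpha$ to \eqref{eq:base} with $\omega=\alpha+\nu$.

Start with $u=0$ and $\nu=0$, and let $\sigma_n=\frac12+2^{-n-1}$. Suppose that at stage $n$ the function $u$ is odd and $|u|_{\sigma_n}+|\partial u|_{\sigma_n}\le1/4$. Put $G=I+\partial u$, so that $|G^{-1}-I|_{\sigma_n}\le1/3$. Define
\[
\hat\nu=\langle G^{-1}\rangle^{-1}\langle G^{-1}E\rangle,\qquad w=D^{-1}\bigl[G^{-1}(\hat\nu-E)\bigr],
\]
and replace $(u,\nu)$ by $(u+Gw,\nu+\hat\nu)$. Since $G$ and $E$ are even, $Gw$ is odd. Using $\partial E=DG-g'(\psi+u)G$, we find that the new error is
\[
(\partial E)w-\bigl[g(\psi+u+Gw)-g(\psi+u)-g'(\psi+u)Gw\bigr].
\]
Let $e_n=|E|_{\sigma_n}/\gamma$ at stage $n$. By \eqref{eq:small}, Cauchy's estimate, and Taylor's formula, there is $C\ge1$ such that
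\[
\|\hat\nu\|\le2\gamma e_n,\qquad
|Gw|_{\sigma_{n+1}}+|\partial(Gw)|_{\sigma_{n+1}}\le C^{n+1}e_n,\qquad
e_{n+1}\le C^{n+1}e_n^2,
\]
as long as $C^{n+1}e_n\le1$. The last bound gives $C^{n+2}e_n\le(C^2e_0)^{2^n}$, and $e_0=O(1/\gamma)$. For large $\gamma$, the hypotheses thus persist at every stage, and the iteration converges to a solution with
\[
|u|_{1/2}+|\partial u|_{1/2}\le1/4,\qquad\|\nu\|=O(1).
\]
In particular, $\psi\mapsto\psi+u(\psi)$ is a diffeomorphism of $\T^r$.

\emph{Step 2: The transverse motion.} The matrix $A_0(\psi)=J(\psi+u(\psi))$, restricted to $\cH$, is odd, and $|A_0|_{1/2}=O(1)$. An odd $A_n$ has mean zero, so we can define
\[
U_n=D^{-1}A_n,\qquad A_{n+1}=(I+U_n)^{-1}A_nU_n .
\]
Then $U_n$ is even and $A_{n+1}$ is again odd. The products $Y_n=(I+U_0)\cdots(I+U_{n-1})$ satisfy $DY_n=A_0Y_n-Y_nA_n$.

Now put $e_n=|A_n|_{\sigma_n/2}/\gamma$. By \eqref{eq:small}, we have $|U_n|_{\sigma_{n+1}/2}\le C^{n+1}e_n$, and $e_{n+1}\le C^{n+1}e_n^2$ as long as $C^{n+1}e_n\le1/2$. As in Step 1, for large $\gamma$ the $Y_n$ converge on the strip of width $1/4$ to some $Y=I+O(1/\gamma)$ with $DY=A_0Y$. Set $Z(\psi+u(\psi))=Y(\psi)^{-1}$. Then $\dot Z+ZJ=0$. Fix $\gamma$ so large that also $\|Z-I\|\le\delta$.

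\emph{Step 3: The set of frequencies.} Let $\Omega=\{\alpha+\nu(\alpha):\alpha\in\mathcal D\}$. Take $\alpha,\alpha'\in\mathcal D$, with corresponding frequencies $\omega,\omega'$. In the coordinate $\psi$ belonging to $\alpha$, the equation $\dot\varphi=\omega'+g(\varphi)$ reads
\[
\dot\psi=\alpha+G(\psi)^{-1}(\omega'-\omega).
\]
Its solutions have mean velocity $\alpha'$, by Step 1 for $\alpha'$. Hence
\[
\|(\alpha'-\alpha)-(\omega'-\omega)\|\le\tfrac13\|\omega'-\omega\|,
\]
which implies $\|\nu(\alpha')-\nu(\alpha)\|\le\frac12\|\alpha'-\alpha\|$.

By Kirszbraun's theorem, $\nu$ extends to $\R^r$ with the same Lipschitz constant. After projection onto a ball, the extension is also bounded. The map $\alpha\mapsto\alpha+\nu(\alpha)$ is then a homeomorphism of $\R^r$ with Lipschitz constant at most $3/2$, and it moves points by a bounded distance. It maps $\mathcal D$ onto $\Omega$. So $\Omega$ is closed, and \eqref{eq:meas} follows from the corresponding bound for $\mathcal D$. \hfill\IEEEQED

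\subsection{Proof of Lemma~\ref{lem:tongue}}\label{app:tongue}

Write $P=m+n=3j+2$. Congruences below are modulo $P$, between rational numbers, or polynomials with rational coefficients, whose denominators are prime to $P$.

\emph{Step 1: The leading term of $\bar h$.} Let $\eps=1/\nu_1\to0$ along the curve $\nu_2=\chi(\nu_1)$. Integrating $dz_2/dz_1$ shows that $\nu_2/\nu_1=-m/n+O(\eps)$, and that $mz_1+nz_2=n\zeta+O(\eps)$ along the periodic orbit.

Write the derivative along \eqref{eq:z} as $D/\eps+f\cdot\partial_z$, where $D=\partial_{z_1}+(\nu_2/\nu_1)\partial_{z_2}$ and $f$ collects the sine terms. Define
\[
H_1=h,\qquad H_{k+1}=-f\cdot\partial_zD^{-1}H_k\quad(1\le k<P).
\]
The harmonics $(l_1,l_2)$ of $H_k$ satisfy $|l_1|+|l_2|\le k$, and $l_1+l_2$ has the parity of $k$. For even $k$, the function $H_k$ is odd. So every $H_k$ has mean zero on $\T^2$. The limit $D_0$ of $D$ annihilates only the integer multiples of the harmonic $(m,n)$. Hence the recursion is well defined for small $\eps$, and its coefficients are within $O(\eps)$ of those obtained with $D_0$.

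The derivative of $\eps D^{-1}H_k$ along \eqref{eq:z} is $H_k-\eps H_{k+1}$. So $\bar h$ equals $\eps^{P-1}$ times the average of $H_P$ over the orbit. By the same identity, each harmonic of $H_P$ other than $\pm(m,n)$ has average $O(\eps)$. Therefore
\[
\bar h=\eps^{P-1}\bigl[2\,\mathrm{Re}(c\,\e^{\im n\zeta})+O(\eps)\bigr],
\]
where $c$ is the coefficient of $\e^{\im(mz_1+nz_2)}$ in $H_P$, computed with $D_0$. It remains to show that $c\ne0$.

\emph{Step 2: Reduction modulo $P$.} Since $m+n=P$, only the harmonics $(1,0)$ and $(0,1)$ of $h$ and $f$ contribute to $c$. Put $u=a\e^{\im z_1}$ and $v=b\e^{\im z_2}$. The contributing part of $h$ is $-(u+v)$, and that of $f\cdot\partial_z$ is $X/2$, where
\[
X=u(v-2u)\partial_u+v(u-2v)\partial_v .
\]
Also, $D_0=(\im/n)\Lambda$ with $\Lambda(u^kv^l)=(nk-ml)u^kv^l$. Thus $c$ is a nonzero multiple of the rational number
\[
c_*=[u^mv^n]\,(X\Lambda^{-1})^{P-1}(u+v).
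\]
Now $nk-ml\equiv n(k+l)$, and $\Lambda^{-1}$ is applied successively in the degrees $1,\dots,P-1$. As $n^{P-1}\equiv1$, we get
\[
c_*\equiv[u^mv^n]\,S,\qquad S:=\frac{X^{P-1}(u+v)}{(P-1)!}.
\]

\emph{Step 3: Computation of $S$.} Put $w=u-v$. Define formal power series $U$, $V$, and $\tau$ in $\sigma$ by $\tau(0)=0$ and
\begin{gather*}
U=u(1-v\sigma)^{1/3}(1+w\sigma)^{-2/3},\qquad V=v(1-v\sigma)^{1/3}(1+w\sigma)^{1/3},\\
3\tau'=(1-v\sigma)^{-4/3}(1+w\sigma)^{-1/3}=:\sum_{k\ge0}c_k\sigma^k .
\end{gather*}
With $A=v/(1-v\sigma)$ and $B=w/(1+w\sigma)$, we have $3U\tau'=A+B$ and $3V\tau'=A$. Hence
\[
\frac{U'}{U}=-\frac{A+2B}{3}=(V-2U)\tau',\qquad \frac{V'}{V}=\frac{B-A}{3}=(U-2V)\tau' .
\]
So $(U,V)$, as a function of $\tau$, is the trajectory of $X$ starting at $(u,v)$. Taylor's formula gives $S=[\tau^{P-1}](U+V)$. Changing variables in the residue of $\tau^{-P}(U+V)\,d\tau$ yields
\[
S=3^{P-1}[\sigma^{P-1}]\,(3\tau/\sigma)^{-P}(2A+B).
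\]
Let $E=\sum_{k=0}^{P-2}c_k\sigma^k/(k+1)$. Up to terms of order $\sigma^P$, we have $3\tau/\sigma=E+c_{P-1}\sigma^{P-1}/P$, and hence
\[
(3\tau/\sigma)^{-P}=E^{-P}-c_{P-1}\sigma^{P-1}.
\]
The denominators in $E$ and $c_{P-1}$ are prime to $P$, and $E(0)=1$. So $E^{-P}\equiv1$ up to terms of order $\sigma^P$. Therefore
\begin{equation}\label{eq:S}
S\equiv2v^P+w^P-(u+v)c_{P-1}\equiv u^P+v^P-(u+v)c_{P-1}.
\end{equation}

For $k<P$, the residue of $\binom{x}{k}$ depends only on that of $x$. Since $-4/3\equiv2j$ and $-1/3\equiv2j+1$,
\[
c_{P-1}\equiv[\sigma^{3j+1}](1-v\sigma)^{2j}(1+w\sigma)^{2j+1}
=\sum_{k=0}^j\binom{2j}{j+k}\binom{2j+1}{k}(-v)^{j+k}w^{2j+1-k}.
\]
Wilson's theorem gives $(j+k)!\,(2j+1-k)!\equiv(-1)^{j+k+1}$. Put $C_j=(2j)!\,(2j+1)!/j!$, which is not divisible by $P$. Then
\[
c_{P-1}\equiv-C_j\sum_{k=0}^j\binom jk v^{j+k}w^{2j+1-k}=-C_j(uv)^j(u-v)^{j+1}.
\]

Admissibility gives $m,n>P/3>j$, so $k=n-j$ satisfies $1\le k\le j+1$. From \eqref{eq:S} we obtain
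\[
c_*\equiv(-1)^kC_j\left[\binom{j+1}{k}-\binom{j+1}{k-1}\right]
=(-1)^kC_j\binom{j+2}{k}\frac{m-n}{j+2}.
\]
No factor is divisible by $P$, because $j+2<P$ and $0<|m-n|<P$. Hence $c\ne0$. \hfill\IEEEQED

\begin{thebibliography}{99}

\bibitem{MenaraCDC}
T.~Menara, G.~Baggio, D.~S. Bassett, and F.~Pasqualetti.
A framework to control functional connectivity in the human brain.
In {\em Proc. IEEE Conf. Decis. Control}, pages 4697--4704, 2019.

\bibitem{Schaub}
M.~T. Schaub, N.~O'Clery, Y.~N. Billeh, J.-C. Delvenne, R.~Lambiotte, and M.~Barahona.
Graph partitions and cluster synchronization in networks of oscillators.
{\em Chaos}, 26(9):094821, 2016.

\bibitem{Menara}
T.~Menara, G.~Baggio, D.~S. Bassett, and F.~Pasqualetti.
Stability conditions for cluster synchronization in networks of heterogeneous Kuramoto oscillators.
{\em IEEE Trans. Control Netw. Syst.}, 7(1):302--314, 2020.

\bibitem{QinAvg}
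Y.~Qin, Y.~Kawano, B.~D.~O. Anderson, and M.~Cao.
Partial exponential stability analysis of slow-fast systems via periodic averaging.
{\em IEEE Trans. Autom. Control}, 67(10):5479--5486, 2022.

\bibitem{QinVib}
Y.~Qin, A.~M. Nobili, D.~S. Bassett, and F.~Pasqualetti.
Vibrational stabilization of cluster synchronization in oscillator networks.
arXiv:2308.07302, 2023.

\bibitem{KI}
R.~Kato and H.~Ishii.
Cluster synchronization of Kuramoto oscillators and the method of averaging.
arXiv:2204.02627, 2022.

\bibitem{QinCoh}
Y.~Qin, Y.~Kawano, O.~Portoles, and M.~Cao.
Partial phase cohesiveness in networks of networks of Kuramoto oscillators.
{\em IEEE Trans. Autom. Control}, 66(12):6100--6107, 2021.

\bibitem{SVM}
J.~A. Sanders, F.~Verhulst, and J.~Murdock.
{\em Averaging Methods in Nonlinear Dynamical Systems}.
Springer, 2nd edition, 2007.

\bibitem{Arnold}
V.~I. Arnold.
Small denominators. I. Mappings of the circumference onto itself.
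{\em Izv. Akad. Nauk SSSR Ser. Mat.}, 25:21--86, 1961.

\bibitem{Moser}
J.~Moser.
Convergent series expansions for quasi-periodic motions.
{\em Math. Ann.}, 169:136--176, 1967.

\bibitem{Sevryuk}
M.~B. Sevryuk.
{\em Reversible Systems}.
Lecture Notes in Mathematics 1211. Springer, 1986.

\bibitem{TP}
D.~Topaj and A.~Pikovsky.
Reversibility vs. synchronization in oscillator lattices.
{\em Physica D}, 170:118--130, 2002.

\bibitem{CP}
H.~Chiba and D.~Paz\'o.
Stability of an $[N/2]$-dimensional invariant torus in the Kuramoto model at small coupling.
{\em Physica D}, 238:1068--1081, 2009.

\bibitem{CR}
C.~Christopher and C.~Rousseau.
Normalizable, integrable and linearizable saddle points in the Lotka--Volterra system.
{\em Qual. Theory Dyn. Syst.}, 5:11--61, 2004.

\bibitem{Bothmer}
H.-C. Graf von Bothmer.
Experimental results for the Poincar\'e center problem.
{\em Nonlinear Differ. Equ. Appl.}, 14:671--698, 2007.

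\end{thebibliography}

\end{document}
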